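# The Price of Truthful Reporting in Recommendation Learning Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender with a synthetic control oracle of dimension $d$ can achieve bounded regret if every arm is optimal for at least $d$ users. Kang and Kumar showed that users cooperate with such a system if they care only about the asymptotic order of their regret. We determine the optimal regret when users care about its actual value and can misreport their rewards. Suppose every arm is optimal for at least $d+r$ users, and payments are unavailable. For deterministic truthful mechanisms, and for lotteries over them, the optimal rate is the $(r+1)$-fold iterated logarithm of the horizon. Thus bounded regret is impossible, but each spare user per arm removes one more logarithm. If truthfulness is required only in expectation, the optimal rates are $\ln T$ for $r=0$, $\ln\ln T$ for $r=1$, and $O(1)$ for $r\ge2$.

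## I. Introduction

When users with different tastes return to a platform repeatedly, one user's favourite item is another user's experiment. In linear contextual bandits this can make the regret bounded [2]–[4]. Kang and Kumar [1] obtained bounded regret using only a synthetic control oracle, and asked whether users would go along with the system. They modelled it as a game in which users report privately observed rewards. Their equilibrium theorem assumes that a user is indifferent between any two regrets of the same order.

A user who counts her actual regret may prefer to lie. For example, she can understate the reward of an arm she dislikes and so avoid exploring it again. Three issues arise.

*Issue (1):* Ignoring a user's reports when serving her does not remove her influence. Her reports change what others are served, which changes the data available for her later recommendations.

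*Issue (2):* This feedback can be cut by learning only from a fixed exploration schedule. That discards the free observations on which bounded regret depends.

*Issue (3):* It is not known whether exact truthfulness has a cost in regret, or whether more users can reduce that cost.

We resolve these issues in terms of the *surplus* $r$: the least popular arm is optimal for $d+r$ users. Write $\ln^{(k)}$ for the $k$-fold iterated logarithm.

- For issues (1) and (2), we construct a deterministic mechanism in which no user can affect her own recommendations, directly or through others. Its regret rate is $\ln^{(r+1)}T$, and it needs neither $r$ nor $T$ (Theorem 1).
- For issue (3), we prove a matching lower bound (Theorem 2). We then show that random audits recover $O(1)$ regret for risk-neutral users when $r\ge2$ (Theorem 3).

The optimal rates are as follows. The last two columns are new.

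| Surplus | Rewards verified [1]–[4] | Truthful in expectation | Universally truthful |
|---|---|---|---|
| $r=0$ | $1$ | $\ln T$ | $\ln T$ |
| $r=1$ | $1$ | $\ln\ln T$ | $\ln\ln T$ |
| $r\ge2$ | $1$ | $1$ | $\ln^{(r+1)}T$ |

These are worst-case rates over populations of surplus $r$, for any $d\ge2$ and any fixed number of arms that is at least three. The bounds match up to instance-dependent constants if a lower bound on the reward gap is known. Otherwise the unbounded rates are attained up to an arbitrarily slowly growing factor.

Sections II and III give the background and the model. Sections IV and V present and analyse the deterministic mechanism, and Section VI treats random audits. Conclusions and related works follow. Deferred proofs are in Section IX.

## II. Preliminaries

### A. Bounded regret for disjoint linear models

Let $A$ be a set of $n\ge d+1$ users and $M$ an ordered set of $K\ge2$ arms. User $j$ has a latent vector $x_j\in\mathbb R^d$, and any $d$ of these vectors are linearly independent. Let $\mathcal L$ be the space of matrices $(x_j^\top\beta_m)_{j\in A,m\in M}$ with $\beta_m\in\mathbb R^d$. An *instance* is a mean reward matrix $\mu\in\mathcal L$ with no ties within a row.

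An *entry* is a pair $(j,m)$. A *plan* is a map $g:A\to M$, which we identify with the set of entries $(j,g(j))$. Its surplus is
$$r(g)=\min_{m\in M}|g^{-1}(m)|-d .$$
Let $g_\mu$ be the optimal plan, let $r(\mu)=r(g_\mu)$, and let $\Delta(\mu)$ be the smallest gap between a user's best and second-best arms. With verified rewards, the condition for bounded regret is $r(\mu)\ge0$ [1]–[4].

### B. The synthetic control oracle

We use the oracle of [1], which abstracts the method of [5]. For a user $j$ and a set $E$ of $d$ users, it returns the coefficients $a_{ji}$ with $x_j=\sum_{i\in E}a_{ji}x_i$. These coefficients determine $\mathcal L$, which is all that our mechanisms need to know.

Put $\kappa=\max_{j,E}\sum_{i\in E}|a_{ji}|\ge1$. Call a set $\Gamma$ of entries *spanning* if it contains at least $d$ entries of every column. For such a set,
$$\|\nu-\nu'\|_\infty\le\kappa\max_{e\in\Gamma}|\nu_e-\nu'_e|\qquad(\nu,\nu'\in\mathcal L).\tag{1}$$

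## III. The main model

### A. Rewards, reports and objective

Rewards form a *table* of independent variables $Y_{j,m}(t)\sim N(\mu_{j,m},1)$. Our upper bounds use only that the noise is independent and 1-sub-Gaussian.

In round $t$, the mechanism serves each user $j$ an arm $m_j(t)$, chosen from past reports and a random seed. The user privately observes $Y_{j,m_j(t)}(t)$ and reports a real number. Her reporting strategy may depend on her entire history. There are no payments. Define
$$X_j^\mu(T)=\sum_{t\le T}\big(\mu_{j,g_\mu(j)}-\mu_{j,m_j(t)}\big),\qquad \mathrm{Reg}_\mu(T)=\sum_{j\in A}E_\mu X_j^\mu(T).$$
For any real matrix $\nu$, in $\mathcal L$ or not, $P_\nu$ and $E_\nu$ refer to the run in which the table has means $\nu$ and everyone reports truthfully.

### B. Truthfulness

The following notions are the counterparts of those used for bandit auctions [6], [8].

**Definition 1.** A mechanism is *truthful in expectation* if the following holds for every instance $\mu$, horizon $T$, user $j$ and realization of the other users' tables. When the others report truthfully, truthful reporting minimizes the expectation of $X_j^\mu(T)$ over all strategies of $j$. The mechanism is *universally truthful* if this also holds for every fixed seed.

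Under either notion, truthful reporting is an exact Nash equilibrium for every prior over instances. Both notions force indifference.

**Lemma 1.** Let $\mu$ be an instance, and let $\nu,\nu'$ be real matrices that differ only in row $j$. If the mechanism is truthful in expectation, $X_j^\mu(T)$ has the same mean under $P_\nu$ and $P_{\nu'}$. If it is universally truthful, $X_j^\mu(T)$ has the same law under both.

*Proof.* Fix the other users' tables up to time $T$, and in the universal case fix the seed too. Let $f(y)$ be the expected value of $X_j^\mu(T)$ when $j$ reads her reports off a fixed table $y$. This is a strategy, so $f(y)\ge E_\mu f(Y_j)$ for every $y$. Equality must therefore hold $P_\mu$-almost everywhere, and hence Lebesgue-almost everywhere. It remains to integrate over the variables we fixed, whose law is the same under $P_\nu$ and $P_{\nu'}$. ∎

## IV. The leave-out cascade algorithm

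***Certifying a plan.*** Given a matrix $z$ of averages, the *discrepancy* of a set of entries is
$$\delta(\Gamma)=\min_{\nu\in\mathcal L}\max_{e\in\Gamma}|z_e-\nu_e| .$$
Put $\Lambda_0=(3\kappa)^{K2^n}$ and $\Lambda=5\kappa\Lambda_0$. We say that $\Gamma$ *$\tau$-certifies* a plan $g$ if $\Gamma$ is spanning and some $\nu\in\mathcal L$ satisfies
$$\max_{e\in\Gamma}|z_e-\nu_e|\le\tau,\qquad \nu_{j,g(j)}\ge\nu_{j,m}+\Lambda\tau\quad\text{for all }j\text{ and }m\ne g(j).$$

**Lemma 2.**

(i) Suppose $G_1,G_2$ $\tau$-certify $g_1,g_2$, and there are spanning sets $\Gamma_i\subseteq G_i$ with $\delta(\Gamma_1\cup\Gamma_2)\le\Lambda_0\tau$. Then $g_1=g_2$. In particular, a set certifies at most one plan.

(ii) If $\Gamma$ is spanning, $|z_e-\mu_e|\le\tau$ on $\Gamma$, and $\Lambda\tau\le\Delta(\mu)$, then $\Gamma$ $\tau$-certifies $g_\mu$.

***The cascade.*** User $j$'s arm will be chosen from data that she cannot influence. Whether user $k$ supplies such data must be decided without either $j$ or $k$. That decision needs data of its own, whose collection is decided without three users, and so on. Level $s$ of the cascade handles sets of up to $s$ excluded users. Each level needs only about the logarithm of the number of samples used by the level below it.

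Fix a nondecreasing function $\omega:\mathbb N\to[1,\infty)$, and put
$$R=\max\{0,\lfloor(n-3d+1)/2\rfloor\},\qquad \pi(q)=\lceil\log_2 2q\rceil,$$
$$\tau_q=\min\{\omega(q),2^q\}^{-1/2},\qquad N_q=\lceil2^{q+1}\tau_q^{-2}\rceil .$$
A *block* is a pair $b=(s,q)$ with level $0\le s\le R+1$ and index $q\ge1$. For $s\le R$, its *parent* is $b^+=(s+1,\pi(q))$. We abbreviate $S\cup\{k\}$ to $S+k$.

**Algorithm 1 (leave-out cascade).** For $q=1,2,\dots$, run the ancestors of $(0,q)$ that have not yet been run, highest level first, and then run $(0,q)$. A block $b=(s,q)$ is run as follows.

1. If $s=R+1$, every user's *list* is $M$. Otherwise, user $k$'s list consists of the arms $m$ such that $(k,m)\in D_{b^+}(S)$ for some $S\ni k$. The sets $D$ are defined in step 4.
2. If $s=0$, serve each user the first arm on her list for $2^q$ rounds, and end the block.
3. Run one segment of $N_q$ rounds for each arm $m$. In it, serve $m$ to the users who list $m$, and serve every other user the first arm on her list. For each user $k$ who lists $m$, record her average report as $z_{k,m}$.
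4. For every $S\subseteq A$ with $1\le|S|\le s$, let
$$G_b(S)=\begin{cases}(A\setminus S)\times M,&s=R+1,\\ \{(k,m):k\notin S,\ (k,m)\in D_{b^+}(S+k)\},&s\le R.\end{cases}$$
Set $D_b(S)=g$ if $G_b(S)$ $\tau_q$-certifies a plan $g$ and either $s=1$ or $r(g)\ge s-1$. Otherwise set $D_b(S)=A\times M$.

Thus $G_b(S)$ is the data that may be used when $S$ is excluded, and $D_b(S)$ is the resulting request to the next level. The timetable of blocks does not depend on any report.

## V. Analysis of the cascade

### A. Upper bound

**Lemma 3.** Every entry of $G_b(S)$ is recorded in block $b$. If the users other than $j$ report truthfully, the sequence of arms served to $j$ is a function of their tables alone.

The main difficulty is that different excluded sets can request different plans. Each user might then supply the arm of a different plan, leaving some arm with too little data. The next lemma shows that this never happens, even for data far from the model.

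**Lemma 4.** For every table, every set $G_b(S)$ is spanning.

Consequently, one block with accurate averages makes all its children free of regret, provided the surplus is large enough for their level. This holds however misleading the earlier blocks were.

**Theorem 1.** Algorithm 1 is deterministic and universally truthful. For every instance $\mu$ with $\sup\omega>(\Lambda/\Delta(\mu))^2$,
$$\mathrm{Reg}_\mu(T)=O\big(\omega(T)\ln^{(r'+1)}T\big),\qquad r'=\min\{\max\{r(\mu),0\},R\}.$$
If $K\ge3$ or $d=1$, then $r'=\max\{r(\mu),0\}$.

Any unbounded $\omega$ covers all instances at once. A constant $\omega$ suffices when a lower bound on the gap is known.

### B. Lower bound

**Theorem 2.** Let $\mu,\mu'$ be instances with optimal plans $g,g'$. Put
$$H=\{j:\mu'_{j,g(j)}\ne\mu_{j,g(j)}\},\qquad h=|H|.$$
Suppose that $h\ge1$ and that $g'(j)\ne g(j)$ for every $j\in H$. Then there are $c,T_0>0$, depending only on the two instances, such that every universally truthful mechanism satisfies
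$$\mathrm{Reg}_\mu(T)+\mathrm{Reg}_{\mu'}(T)\ge c\,\ln^{(h)}T\qquad(T\ge T_0).$$
If $h\le2$, the same holds for every mechanism that is truthful in expectation.

The proof changes the users of $H$ one at a time, until $\mu'$ agrees with $\mu$ on the plan $g$. By Lemma 1, changing a user does not make her explore more. The mechanism therefore receives little evidence of the change, and the others' exploration can grow by at most one exponential. After $h$ changes, however, the mechanism has a substantial chance of following $g$ for almost all $T$ rounds.

**Corollary 1.**

(i) Let $\mu$ be any instance. No universally truthful mechanism has bounded regret on both $\mu$ and the instance obtained by cyclically relabelling its arms.

(ii) Let $r\ge0$, and let $d\ge2$ or $(d,K)=(1,2)$. There are latent vectors and two instances of surplus $r$ to which Theorem 2 applies with $h=r+1$.

For $d\ge2$, the population in (ii) can be arbitrarily large. The number of logarithms is therefore set by the least popular arm.

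*Remark 1 (risk aversion).* Suppose truthfulness is required only in expectation over the seed, but for every nondecreasing convex function of a user's regret. Applying the proof of Lemma 1 to each function $(X_j^\mu(T)-a)_+$ gives equality in law. Theorem 2 then holds for every $h$.

## VI. Bounded regret through random audits

With risk-neutral users, we can let a user influence her exploration and then cancel that influence on average. Occasional audits reveal how much exploration she could have been assigned under other reports. The mechanism assigns her the difference, with an importance weight.

Epoch $q\ge1$ consists of $B_q=K+K(q!)^6$ segments of $q^4$ rounds each. Put $p_q=q^{-6}$. The *state* $\sigma_q=(U_q^j)_{j\in A}$ specifies the entries $U_q^j\subseteq(A\setminus\{j\})\times M$ to be sampled on behalf of each user $j$. The state *requests* an entry if some $U_q^j$ contains it. Each user also has a default arm $e_{j,q}$. Initially $U_1^j=(A\setminus\{j\})\times M$, and $e_{j,1}$ is the first arm.

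**Algorithm 2 (audited recommendation).** In epoch $q$, do the following.

1. Assign distinct *test segments* to the $K$ arms uniformly at random. Independently draw an audit bit $\xi_q\sim\mathrm{Bernoulli}(p_q)$.
2. In the test segment of arm $m$, serve $m$ to user $i$ if $\xi_q=1$ or $\sigma_q$ requests $(i,m)$. In that case record her average report. Otherwise serve her $e_{i,q}$.
3. In all other rounds, serve user $i$ each arm $m\ne e_{i,q}$ with probability $(1-p_q)W_{i,m,q}/(B_q-K)$, where $W$ is defined in (2) below. With the remaining probability serve $e_{i,q}$.
4. For each $j$ and $i\ne j$, check whether $U_q^j$ without row $i$ $(1/q)$-certifies a plan $g$ with $r(g)\ge2$. If so, row $i$ of $U_{q+1}^j$ is the single entry $(i,g(i))$. Otherwise it is $\{i\}\times M$.
5. If $U_q^j$ $(1/q)$-certifies a plan $g$, set $e_{j,q+1}=g(j)$. Otherwise use the first arm.

To define $W_{i,m,q}$, fix $i,m,q$. For $1\le u\le q$, let $V_u$ indicate the following event: some choice of user $i$'s test averages in epochs $u,\dots,q-1$ would carry the actual state $\sigma_u$ to a state in epoch $q$ that requests $(i,m)$. Here the other users' test averages are taken from their tables. Then $V_1\ge\dots\ge V_q$, and $V_q$ indicates an actual request. Set
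$$W_{i,m,q}=\sum_{u=1}^{q-1}(V_u-V_{u+1})\prod_{v=u+1}^{q-1}\frac{\xi_v}{p_v}.\tag{2}$$

The mechanism can evaluate this sum. A term vanishes unless epochs $u+1,\dots,q-1$ were all audited, and the transition out of $\sigma_u$ reads only entries that were recorded. Also $0\le W_{i,m,q}\le(q!)^6$, so the probabilities in step 3 are valid. All the conditions involved are semialgebraic, so $V_u$ is measurable.

**Theorem 3.** Let $n\ge2d+3$, which holds whenever some instance has surplus at least two. Algorithm 2 is truthful in expectation. Its regret is $O(1)$ on every instance with $r(\mu)\ge2$, and $O((\ln T)^5)$ on every instance.

By Theorem 2 and Corollary 1(ii), the threshold $r\ge2$ cannot be lowered. At surplus zero the obstruction applies to every instance.

**Proposition 1.** Suppose a mechanism is truthful in expectation and has regret $o(\sqrt T)$ on every instance. Then $\mathrm{Reg}_\mu(T)=\Omega(\ln T)$ whenever $r(\mu)\le0$.

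*Remark 2 (random arrivals).* Theorems 1 and 3 extend to i.i.d. arrivals with full support. End a round once every user has appeared, and apply the algorithm to each user's first arrival in the round. At her other arrivals, ignore her report and serve her latest level-0 arm or default arm (the first arm if she has none yet). She cannot influence that arm. The proofs below show that its error probabilities are summable over rounds, and rounds have bounded expected length.

## VII. Conclusions

Exact truthfulness changes the condition for bounded regret. For risk-neutral users, $d+2$ users per arm suffice, and $d+1$ do not in general. Under universal truthfulness no number suffices, and $d+r$ users per arm yield $r+1$ iterations of the logarithm.

These results concern unilateral misreporting by users who consume the arms they are served. Coalitions and hidden choices of arms are not covered. Our constants, particularly $\Lambda$, are very large, so the algorithms establish the optimal rates but are not practical as they stand.

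## VIII. Related works

The oracle and the reporting game come from [1], and the bounded regret phenomenon from [2]–[4]. We know of no earlier mechanism for this model that is exactly truthful and has sublogarithmic regret. Jung, Kannan and Lutz [11] bound the regret of a free rider who observes self-reliant learners. Other work addresses incentives to follow recommendations [12], collaboration among strategic bandit agents [13], and exact truthfulness for competing experts [14].

The closest precedent is in pay-per-click auctions, which involve payments and a single bid per agent. There, unobserved counterfactuals force $T^{2/3}$ regret on deterministic truthful mechanisms [6], [7], and randomization removes this loss [8]. Our audits adapt the idea in [8] of estimating a counterfactual without bias. The telescoping sum (2) is needed because our users report repeatedly and can react to the audits.

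Making an agent's outcome independent of her own report is called impartiality [10]. Chen et al. [9] study it for offline linear regression, where reports cannot affect which data are collected. Our recursion over excluded sets resembles the Byzantine agreement algorithm of [15]. Sample sizes that grow exponentially from level to level also appear in learning with limited adaptivity [16], where the number of levels is imposed from outside.

## IX. Proofs

### Proof of Lemma 2

For (i), let $\nu_i$ witness the certification of $g_i$, and let $\nu\in\mathcal L$ be within $\Lambda_0\tau$ of $z$ on $\Gamma_1\cup\Gamma_2$. By (1), $\|\nu_i-\nu\|_\infty\le2\kappa\Lambda_0\tau$. Hence $\|\nu_1-\nu_2\|_\infty<\Lambda\tau$. If $g_1(j)\ne g_2(j)$, adding the two margin inequalities for these arms gives $2\Lambda\tau\le2\|\nu_1-\nu_2\|_\infty$, a contradiction.

For (ii), take $\nu=\mu$. ∎

### Proof of Lemma 3

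At level $R+1$ all entries are recorded. At lower levels, $(k,m)\in G_b(S)$ implies $(k,m)\in D_{b^+}(S+k)$, so $m$ is on user $k$'s list.

We show by downward induction on the level that $G_b(S)$ and $D_b(S)$ depend only on the other users' tables whenever $j\in S$. The set $G_b(S)$ is either fixed or determined by the sets $D_{b^+}(S+k)$, and $j\in S+k$. Its entries are recorded and belong to truthful users. So the claim holds for $D_b(S)$ as well. User $j$'s lists depend only on requests of sets that contain $j$. ∎

### Proof of Lemma 4

If $R=0$, the only level with such sets is the top one, and the claim follows from $n\ge d+1$. Assume $R\ge1$. Then
$$n\ge3d+2R-1\ge\max\{2d+R,\ d+R+2\}.\tag{3}$$
Fix the table. In each block of level at least one, extend $z$ to all entries by letting $z_{k,m}$ be the average of $Y_{k,m}(t)$ over the segment of arm $m$.

**Step 1: an exact notion of consistency.** Fix a block and write $\tau=\tau_q$. The discrepancy of a set is the largest discrepancy of its columns, so $\delta$ takes at most $K2^n$ values. Hence there is a number $a=(3\kappa)^u\tau$, with $0\le u\le K2^n$, such that no discrepancy lies in $(a,3\kappa a]$. Note that $\tau\le a\le\Lambda_0\tau$.

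Call $\Gamma$ *consistent* in this block if $\delta(\Gamma)\le a$. Subsets of consistent sets are consistent. We also have the following property.

> **Gluing.** If $\Gamma_1,\Gamma_2$ are consistent and $\Gamma_1\cap\Gamma_2$ is spanning, then $\Gamma_1\cup\Gamma_2$ is consistent.

Indeed, by (1) the two fits differ by at most $2\kappa a$. So $\delta(\Gamma_1\cup\Gamma_2)\le3\kappa a$, and the choice of $a$ gives $\delta(\Gamma_1\cup\Gamma_2)\le a$.

**Step 2: the induction hypothesis.** For each block $b$ of level $s\ge1$, we construct sets of entries $C_b(S)$ for $1\le|S|\le s$. Call $S$ *quiet at $b$* if $C_b(S)$ is consistent, and *loud* otherwise. For a loud set with $|S|\le s-1$, put
$$\mathrm{cl}_b(S)=S\cup\{k\notin S:S+k\text{ is quiet at }b\}.$$
We prove the following by downward induction on $s$.

- **(I1)** $C_b(S)$ is a spanning subset of $G_b(S)$, and $C_b(S')\subseteq C_b(S)$ whenever $S\subseteq S'$.
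- **(I2)** $|\mathrm{cl}_b(S)|\le d+R$ for every loud $S$ with $|S|\le s-1$.

Statement (I1) implies the lemma.

At level $R+1$, take $C_b=G_b$. Then (I1) follows from (3). Suppose $S+k$ and $S+k'$ are quiet for distinct $k,k'\notin S$. By (3), $C_b(S+k)\cap C_b(S+k')$ is spanning. The union of these two sets is $C_b(S)$, so gluing makes $S$ quiet. Hence a loud $S$ has $|\mathrm{cl}_b(S)|\le|S|+1\le d+R$.

**Step 3: making the requests monotone.** Let $b$ have level $s$ with $1\le s\le R$, and assume (I1) and (I2) at $b^+$. In this step all notions refer to $b^+$.

Call two quiet sets $S,S'$ *equivalent* if $C_{b^+}(S)\cup C_{b^+}(S')$ is consistent. This relation is transitive by gluing and (I1). If $D_{b^+}(S)$ is a plan, then $S$ is quiet, because $C_{b^+}(S)\subseteq G_{b^+}(S)$. By Lemma 2(i), all plans requested by members of one equivalence class are equal.

For a quiet $S$, let $\Phi(S)$ be this common plan if its class requests one. In all other cases let $\Phi(S)=A\times M$. Then:

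- **(P1)** $\Phi(S)\subseteq D_{b^+}(S)$, and $\Phi(S)$ is either $A\times M$ or a plan of surplus at least $s$.
- **(P2)** If $S$ is loud, then $\Phi(S)=A\times M$.
- **(P3)** If $S$ is quiet and $S\subseteq S'$, then $S'$ is quiet and $\Phi(S')=\Phi(S)$.

Property (P3) holds because $C_{b^+}(S')\subseteq C_{b^+}(S)$, which makes the two sets equivalent.

**Step 4: proof of (I1) at $b$.** Define
$$C_b(S)=\{(k,m):k\notin S,\ (k,m)\in\Phi(S+k)\}.$$
The inclusions in (I1) follow from (P1)–(P3). There are two cases for spanning.

(a) If $S$ is quiet at $b^+$, then for every $S'\supseteq S$ with $|S'|\le s$, the set $C_b(S')$ is $\Phi(S)$ with the rows of $S'$ deleted. It is spanning by (P1) and (3).

(b) If $S$ is loud at $b^+$, then (P2) gives
$$C_b(S)\supseteq\big(A\setminus\mathrm{cl}_{b^+}(S)\big)\times M.\tag{4}$$
This is spanning by (I2) at $b^+$ and (3).

**Step 5: proof of (I2) at $b$.** Let $S$ be loud at $b$ with $1\le|S|\le s-1$, and put $\Pi=\mathrm{cl}_b(S)\setminus S$.

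*Case (a): $S$ is quiet at $b^+$.* If $|\Pi|\le1$ we are done. Otherwise take distinct $k,k'\in\Pi$. The consistent sets $C_b(S+k)$ and $C_b(S+k')$ have the inconsistent union $C_b(S)$, so their intersection is not spanning. By (3), $\Phi(S)$ must be a plan $g$, and some set $F=g^{-1}(m)$ has fewer than $d$ members outside $S\cup\{k,k'\}$.

Since $|F|\ge d+s$ and $|S|+2\le s+1$, this forces $|F|=d+s$ and $F\supseteq S\cup\{k,k'\}$. The sets $g^{-1}(m)$ are disjoint and $S$ is nonempty, so $F$ is the same for every pair $k,k'$. Thus $\mathrm{cl}_b(S)\subseteq F$, and $|F|\le d+R$.

*Case (b): $S$ is loud at $b^+$.* Put $J=\Pi\setminus\mathrm{cl}_{b^+}(S)$. If $J$ is empty, (I2) at $b^+$ finishes the proof. Suppose $J$ is nonempty.

For $k\in J$, the set $S+k$ is loud at $b^+$. Any two of the sets $\mathrm{cl}_{b^+}(S+k)$ share the nonempty set $S$, so their union has at most $2(d+R)-1\le n-d$ members. By (4), any two of the consistent sets $C_b(S+k)$, $k\in J$, therefore have a spanning intersection. Repeated gluing shows that
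$$\Gamma=\bigcup_{k\in J}C_b(S+k)$$
is consistent. As $C_b(S)$ is inconsistent, it contains an entry $(i,m)\notin\Gamma$. This means that
$$(i,m)\in\Phi(S+i),\qquad (i,m)\notin\Phi(S+i+k)\quad\text{for all }k\in J\setminus\{i\}.\tag{5}$$

The set $S+i$ is loud at $b^+$. If $i\in J$, this holds by the definition of $J$. Otherwise it follows from (5) and (P3).

By (5) and (P2), $J\subseteq\mathrm{cl}_{b^+}(S+i)$. By (P3), also $\mathrm{cl}_{b^+}(S)\subseteq\mathrm{cl}_{b^+}(S+i)$. Hence
$$\mathrm{cl}_b(S)\subseteq\mathrm{cl}_{b^+}(S+i).$$
Since $|S+i|\le s$, statement (I2) at $b^+$ bounds the size of the right side by $d+R$. ∎

### Proof of Theorem 1

Truthfulness follows from Lemma 3.

Call a block of index $q$ and level at least one *good* if all $nK$ of its table averages are within $\tau_q$ of $\mu$. It fails to be good with probability at most
$$2nK e^{-N_q\tau_q^2/2}\le2nKe^{-2^q}.$$

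*Levels $s\le r'$.* For all large $q$ we have $\Lambda\tau_{\pi(q)}\le\Delta(\mu)$. If the parent of $b=(s,q)$ is also good, Lemmas 2 and 4 give $D_{b^+}(S)=g_\mu$ for every $S$. The surplus test in step 4 is passed because either $s=0$ or $r(\mu)\ge s$. Block $b$ then has no regret.

Block $b$ lasts $O(4^q)$ rounds. Its parent fails to be good with probability at most $2nKe^{-2q}$, since $2^{\pi(q)}\ge2q$. As $\sum_q4^qe^{-2q}<\infty$, these levels contribute $O(1)$.

*Levels $s\ge r'+1$.* Let $Q=\lfloor\log_2T\rfloor+1$. Every block of positive level started by time $T$ is an ancestor of some $(0,q)$ with $q\le Q$. The map $\pi$ is nondecreasing and $\pi(q)\le q$. So the blocks in question have index at most $q^*=\pi^{\circ(r'+1)}(Q)$. Each is run once, and their total length is $O(\omega(T)2^{q^*})$. Finally,
$$2^{q^*}\le4\,\pi^{\circ r'}(Q)=O\big(\ln^{(r'+1)}T\big).$$

For the last claim, let $r=r(\mu)\ge0$, so that $n\ge K(d+r)$. If $K\ge3$ or $d=1$, this gives $n\ge3d+2r-1$, and hence $r\le R$. ∎

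### Proof of Theorem 2

**A change of measure.** Let $\|\nu-\nu'\|_\infty\le\gamma$, and let $N$ count the pulls, up to time $T$, of entries on which $\nu$ and $\nu'$ differ. For every $x\ge0$ and every event $F$ determined by the seed and the first $T$ rounds,
$$P_\nu(F,\ N\le x)^2\le e^{\gamma^2x}P_{\nu'}(F).\tag{6}$$
To see this, let $\ell$ be the log-likelihood ratio of the observations under $\nu$ against $\nu'$. Let $v\le\gamma^2N$ be the sum of $(\nu_e-\nu'_e)^2$ over all pulls. The Gaussian exponential martingale gives $E_{\nu'}e^{2\ell-v}=1$. Applying Cauchy–Schwarz to $E_{\nu'}[e^\ell;F,N\le x]$ yields (6).

**Notation.** Let $\Delta=\min\{\Delta(\mu),\Delta(\mu')\}$, let $\bar\Delta$ be the largest difference within a row of $\mu'$, and let $\gamma=\|\mu-\mu'\|_\infty$. Put
$$\rho=1+\mathrm{Reg}_\mu(T)+\mathrm{Reg}_{\mu'}(T),\qquad X_j=X_j^{\mu'}(T),\qquad X=\sum_{j\in A}X_j .$$
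For $I\subseteq H$, let $\nu^I$ be $\mu'$ with the entries $(j,g(j))$, $j\in I$, replaced by those of $\mu$. Write $P_I$ and $E_I$ for the corresponding law and expectation. Then $\nu^\emptyset=\mu'$, and $\nu^H$ agrees with $\mu$ on all of $g$.

**Step 1: under $P_H$, the mechanism may follow $g$.** Let $F$ be the event that at most $2\rho/\Delta$ pulls fall outside $g$. By Markov's inequality, $P_\mu(F)\ge1/2$. By (6),
$$P_H(F)\ge\eta:=\tfrac14e^{-2\gamma^2\rho/\Delta}.$$
For $j\in H$, the arm $g(j)$ is suboptimal under $\mu'$. Therefore
$$E_HX_j\ge\eta(\Delta T-2\rho).\tag{7}$$

**Step 2: each changed user costs one exponential.** Define
$$\varepsilon=\frac{\eta\Delta}{2\bar\Delta(h+1)^{h-1}},\qquad \lambda_0=\frac\rho\varepsilon,\qquad \lambda_i=\frac{\rho}{\varepsilon^2}\exp\Big(\frac{\gamma^2h\lambda_{i-1}}\Delta\Big).$$
We claim that
$$P_I(X>\lambda_i)\le(h+1)^i\varepsilon\qquad\text{whenever }|I|=i.\tag{8}$$

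For $i=0$ this is Markov's inequality. Let $i\ge1$. For each $j\in I$, Lemma 1 and the induction hypothesis give
$$P_I(X_j>\lambda_{i-1})=P_{I\setminus\{j\}}(X_j>\lambda_{i-1})\le(h+1)^{i-1}\varepsilon.\tag{9}$$
The number $N$ of pulls of entries on which $\nu^I$ and $\mu'$ differ is at most $\sum_{j\in I}X_j/\Delta$. Hence
$$P_I(N>h\lambda_{i-1}/\Delta)\le h(h+1)^{i-1}\varepsilon .$$
By (6) and Markov's inequality under $\mu'$,
$$P_I(X>\lambda_i,\ N\le h\lambda_{i-1}/\Delta)^2\le e^{\gamma^2h\lambda_{i-1}/\Delta}\,\rho/\lambda_i=\varepsilon^2 .$$
Adding the two probabilities proves (8).

**Step 3: comparison.** Fix $j\in H$. Lemma 1 and (8) give
$$E_HX_j=E_{H\setminus\{j\}}X_j\le\lambda_{h-1}+(h+1)^{h-1}\varepsilon\bar\Delta T=\lambda_{h-1}+\eta\Delta T/2 .$$
Combining this with (7) gives $\Delta T/2\le2\rho+\lambda_{h-1}/\eta$. Since $\lambda_i\ge\lambda_0\ge\max\{\rho,1/\eta\}$ for every $i$, we obtain $T\le6\lambda_{h-1}^2/\Delta$.

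Let $f(x)=e^{Cx}$, where $C$ is a large constant depending only on $\mu$ and $\mu'$. Because $\rho\ge1$, both $\lambda_0$ and $6\lambda_0^2/\Delta$ are at most $f(\rho)$. For $i\ge1$ we have $\rho/\varepsilon^2\le\lambda_{i-1}^2$, so both $\lambda_i$ and $6\lambda_i^2/\Delta$ are at most $f(\lambda_{i-1})$. Thus $T\le f^{\circ h}(\rho)$. Taking logarithms $h$ times proves the bound.

**Truthfulness in expectation.** Equality in law was used only in (9). If $h\le2$, we need (9) at most for $I=\{j\}$. In that case equality of means suffices, because
$$P_{\{j\}}(X_j>\lambda_0)\le E_\emptyset X_j/\lambda_0\le\varepsilon .\qquad∎$$

### Proof of Corollary 1

(i) A cyclic relabelling changes every user's optimal arm. As rows have no ties, it also changes every entry. Theorem 2 applies with $h=n$.

(ii) For $d=1$ and $K=2$, take $r+1$ users with $x_j=1$ and $r+1$ users with $x_j=-1$. Let $\beta_2=0$ in both instances, with $\beta_1=1$ in $\mu$ and $\beta_1=-1$ in $\mu'$.

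For $d\ge2$, write $u(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)$. Let $\beta_2,\dots,\beta_K$ be vectors $u(\varphi)$ with distinct angles in $[3\pi/4,\pi]$. For arm 1, use $\beta_1=u(-\pi/8)$ in $\mu$ and $\beta_1'=u(\pi/8)$ in $\mu'$. Put $\psi(x)=\max_{m\ge2}x^\top\beta_m$.

The function $x^\top(\beta_1+\beta_1')/2-\psi(x)$ is positive at $u(0)$ and negative at $u(\pm\pi)$. It therefore vanishes on each of the two open half-circles between these points. Consequently both open sets
$$O=\{x:x^\top\beta_1>\psi(x)>x^\top\beta_1'\},\qquad O'=\{x:x^\top\beta_1'>\psi(x)>x^\top\beta_1\}$$
are nonempty. Choose the following users:

- $d-1$ linearly independent vectors near $u(0)$ that are orthogonal to $\beta_1-\beta_1'$;
- $r+1$ vectors in each of $O$ and $O'$;
- at least $d+r$ vectors near each $\beta_m$ with $m\ge2$.

The first group has no ties. The remaining vectors range over open sets, so we can avoid ties and make any $d$ vectors independent.

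In both instances, arm 1 is optimal for exactly $d+r$ users, and every other arm for at least that many. The set $H$ consists of the users in $O$, and all of them leave arm 1 under $\mu'$. ∎

### Proof of Theorem 3

**Step 1: an invariant.** We show that, for arbitrary test averages, every $U_q^j$ has at least $d+1$ entries in each column. This holds for $q=1$. Assume it for $q$.

Suppose first that $\delta(U_q^j)\le1/q$. By Lemma 2(i), all plans certified in step 4 for this $j$ coincide. So $U_{q+1}^j$ either equals $(A\setminus\{j\})\times M$, or contains a plan of surplus at least two with row $j$ deleted. The invariant holds in both cases.

Suppose instead that $\delta(U_q^j)>1/q$. Then for some arm $m$ the convex sets
$$\{\beta\in\mathbb R^d:|x_k^\top\beta-z_{k,m}|\le1/q\},\qquad(k,m)\in U_q^j,$$
have empty intersection. By Helly's theorem, some $d+1$ of them already have empty intersection. Deleting the row of any other user leaves this obstruction in place. Hence at least $n-d-2\ge d+1$ users receive full rows in $U_{q+1}^j$.

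**Step 2: truthfulness.** Let user $i$ follow any strategy while the others report truthfully. Fix an epoch $q$. Let $\mathcal G$ be generated by the other users' tables and the positions of the test segments in earlier epochs.

The sets $U^i_1,\dots,U^i_q$ are updated using only entries that they contain. These entries are always recorded and belong to other users. So $e_{i,q}$ is $\mathcal G$-measurable and does not depend on $i$'s strategy. The same is true of $V_1$, because $\sigma_1$ is fixed.

Fix an arm $m\ne e_{i,q}$ and a round $t$ of epoch $q$. This round lies in the test segment of $m$ with probability $1/B_q$, and outside all test segments with probability $(B_q-K)/B_q$. Given $\mathcal G$ and the earlier epochs, user $i$ is therefore served $m$ with probability
$$\frac{p_q+(1-p_q)(V_q+W_{i,m,q})}{B_q}.$$

Given $\mathcal G$, the difference $V_u-V_{u+1}$ is a function of $\sigma_u$ and $\sigma_{u+1}$. These states are determined by the end of epoch $u$, so they are independent of $\xi_{u+1},\dots,\xi_{q-1}$, even for an adaptive strategy. Each product in (2) has mean one. The sum therefore telescopes in expectation, and $E[V_q+W_{i,m,q}\mid\mathcal G]=V_1$. Hence
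$$P(m_i(t)=m\mid\mathcal G)=\frac{p_q+(1-p_q)V_1}{B_q}.\tag{10}$$
The right side does not depend on $i$'s strategy. Neither does the remaining probability, which goes to $e_{i,q}$. All strategies thus give her the same expected regret in every round.

**Step 3: regret.** Let $q$ be large enough that $\Lambda/(q-1)\le\Delta(\mu)$. Consider the $\mathcal G$-measurable event that all table averages of the other users over the test segments of epoch $q-1$ are within $1/(q-1)$ of $\mu$. It fails with probability at most $2nKe^{-(q-1)^2/2}$. On this event, Step 1 and Lemma 2 give $e_{i,q}=g_\mu(i)$.

On the same event, consider any state in epoch $q-1$ that user $i$ could have brought about. By Step 1, each of its sets remains spanning after row $i$ is deleted, and so certifies $g_\mu$. If $r(\mu)\ge2$, no reports of $i$ can then cause a suboptimal arm to be requested from her in epoch $q$. That is, $V_1=0$ for every $m\ne g_\mu(i)$.

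Epoch $q$ has $B_qq^4$ rounds. By (10), the expected number of suboptimal arms served to $i$ in it is at most
$$Kq^4p_q+2nKB_qq^4e^{-(q-1)^2/2}.$$
This is summable over $q$, because $q^4p_q=q^{-2}$ and $\ln B_q=O(q\ln q)$.

For a general instance, the bound $V_1\le1$ replaces the first term by $Kq^4$. Only $O(\ln T)$ epochs begin by time $T$, which gives $O((\ln T)^5)$. ∎

### Proof of Proposition 1

Write $g=g_\mu$, and choose an arm $m$ with $|g^{-1}(m)|\le d$. Let $j\in g^{-1}(m)$, or let $j$ be any user if this set is empty. There is a vector $w$ orthogonal to $x_i$ for all $i\in g^{-1}(m)\setminus\{j\}$ but not to $x_j$.

Add a multiple of $w$ to $\beta_m$ that changes $j$'s optimal arm, avoiding the finitely many multiples that create ties. The resulting instance $\nu$ agrees with $\mu$ on $(i,g(i))$ for every $i\ne j$. Let $\tilde\nu$ be $\nu$ with row $j$ replaced by row $j$ of $\mu$. Then $\tilde\nu$ agrees with $\mu$ on all of $g$.

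Put $\rho=1+\mathrm{Reg}_\mu(T)$, $\Delta=\min\{\Delta(\mu),\Delta(\nu)\}$ and $\gamma=\|\mu-\nu\|_\infty$. Lemma 1 and the argument for (7) give
$$\mathrm{Reg}_\nu(T)\ge E_\nu X_j^\nu(T)=E_{\tilde\nu}X_j^\nu(T)\ge\tfrac14e^{-2\gamma^2\rho/\Delta}(\Delta T-2\rho).$$
The left side is $o(\sqrt T)$, so $\rho=\Omega(\ln T)$. ∎
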